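# Transductive Regret Independent of the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transductive regret, in which a learner competes with rewritings of its own sequence of experts by weighted finite-state transducers. For $N$ experts and $T$ rounds, the existing guarantee is $O(\sqrt{T|\mathsf E|_{\rm in}\log N})$, where $|\mathsf E|_{\rm in}$ is the size of a deterministic topology given to the learner. We show that, against oblivious losses, the dependence on size can be removed for a broad class of transducers that we call $k$-stable. A single algorithm, with $O(N^3)$ cost per round, has expected regret $O(N\sqrt{kT\log(NT)})$ against every such transducer. The transducer may be unknown, non-deterministic and arbitrarily large. For a known topology, a second algorithm retains the existing regret bound against every adversary. On oblivious losses, with high probability, it replaces $|\mathsf E|_{\rm in}$ by $N^2$ times a routing distance. For $k$-gram conditional swap regret against oblivious losses, the dependence on $k$ thereby drops from exponential to $\sqrt k$. We prove that an adaptive adversary can force an exponential dependence.

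## 1 Introduction

In prediction with expert advice, a learner can be evaluated by asking whether a systematic correction of its decisions would have lowered its loss. Internal regret [Foster and Vohra, 1997] and swap regret [Blum and Mansour, 2007] allow corrections that depend on the current expert. Lehrer [2003] considered corrections that also depend on the history. For rules that read the last $k$ experts, Mohri and Yang [2014] proved a bound of $O(\sqrt{N^kT\log N})$.

Mohri and Yang [2017] unified external, internal, swap and $k$-gram regret by means of weighted finite-state transducers (WFSTs). Their main result, Theorem 2 of that paper, concerns a family of WFSTs with a common, known, deterministic topology. If this topology has $|\mathsf E|_{\rm in}$ pairs of a state and an input label, their algorithm has regret
$$O\big(\sqrt{T|\mathsf E|_{\rm in}\log N}\big).\tag{1}$$

Swap regret is now much better understood. Dagan et al. [2024] and Peng and Rubinstein [2024] reach average regret $\epsilon$ in $(\log N)^{\widetilde O(1/\epsilon)}$ rounds, and Lu et al. [2025] adapt to the sparsity of the swap function. Such algorithms can be run at each state of a transducer, but the resulting guarantees still grow with the number of states. Reductions for arbitrary finite families of rules [Khot and Ponnuswami, 2008] pay for the logarithm of the family's size, which grows with it too. We know of no earlier bound that avoids this dependence.

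We take a different approach. The input of the transducer is written by the learner, who can choose it so that the state carries almost no useful information. This leads to the following results.

- **Unknown transducers (Section 4).** Our main theorem bounds the expected regret on oblivious losses by $120N\sqrt{kT\ln(4NT)}$ against every $k$-stable WFST. Already for $k=1$, this class contains all rules that remember the entire list of experts the learner has switched to. For those rules, (1) is vacuous at every horizon.
- **Known topology (Section 5).** We give an algorithm that satisfies (1) on every sample path. On oblivious losses its regret is also $\widetilde O(N\sqrt{DT})$ with high probability, where $D$ is a distance in the topology. For $k$-grams, $D\le k-1$, whereas $|\mathsf E|_{\rm in}\ge N^k$.
- **Limits (Section 6).** Removing the dependence on size requires both a structural condition on the transducers and a restriction on the adversary.

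Several ingredients come from earlier work. Infrequent switching is a standard way to handle losses with memory [Merhav et al., 2002, Geulen et al., 2010], and Altschuler and Talwar [2018] obtained high-probability external regret bounds with few switches. Infrequent switching alone does not give our main theorem, since a transducer can record every switch. We therefore embed the switches in a fixed scan of the experts, in the spirit of oblivious memory access [Goldreich and Ostrovsky, 1996]. Our stability condition relaxes counter-freeness [McNaughton and Papert, 1971] and stutter invariance [Peled and Wilke, 1997].

## 2 Preliminaries and notation

Let $\Sigma=\{1,\dots,N\}$ be the set of experts, with $N\ge2$, and let the horizon $T$ be known. At round $t$, the learner plays $x_t\in\Sigma$, possibly at random, and then observes $l_t\in[0,1]^N$. The losses are *oblivious* if $l_1,\dots,l_T$ is an arbitrary sequence fixed in advance. Running times count arithmetic operations.

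A square matrix $H$ is *balanced* if, for every $a$, its $a$-th row and its $a$-th column have the same sum. In that case $\sum_{a,b}H(a,b)(l(a)-l(b))=0$ for every vector $l$.

We use the Markov chain tree theorem [Anantharam and Tsoucas, 1989] in the following form. Let $M$ have positive entries. The vectors $v$ for which $\operatorname{diag}(v)M$ is balanced are the multiples of one probability vector $\pi(M)$. Its coordinate $\pi(M)_a$ is proportional to the sum, over spanning trees directed toward $a$, of the product of the entries of $M$ on the edges of the tree. When $M$ is stochastic, $\pi(M)$ is its stationary distribution.

A tree uses at most one entry from each row. Hence
$$\Big|\ln\frac{M'(a,b)}{M(a,b)}\Big|\le\epsilon_a\ \text{ for all }a,b
\quad\Longrightarrow\quad
\Big|\ln\frac{\pi(M')_c}{\pi(M)_c}\Big|\le2\sum_a\epsilon_a\ \text{ for all }c.\tag{2}$$

## 3 Online algorithms for swap regret with few switches

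Our algorithms follow an auxiliary sequence of *targets* $y_1,\dots,y_T\in\Sigma$. This section supplies two tools for generating it.

Fix an integer $L\in[1,T]$ and divide time into $n=\lceil T/L\rceil\le2T/L$ epochs of $L$ rounds, numbered $0,\dots,n-1$. The last epoch may extend beyond $T$. Let $e(t)$ be the epoch of round $t$.

An *epoch process* draws a target at the start of each epoch $e$. It also draws an independent uniform round $\sigma_e$ in that epoch, and it redraws the target just before round $\sigma_e$. The target sequence thus has at most $2n$ constant runs.

**Lemma 1.** *There is an online epoch process,* StableSwap, *with cost $O(N^3)$ per round and the following property. For oblivious losses, every interval $J\subseteq[T]$ and every stochastic matrix $\Psi$,*
$$\mathbb E\sum_{t\in J}\big(l_t(y_t)-(\Psi l_t)(y_t)\big)\le\Gamma:=16LN\ln(4NT)+\frac{T}{16L}+1.$$
*A variant has the bound $8LN\ln N+T/(16L)$ for $J=[T]$.*

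The proof, in Appendix A, assembles known ideas: the reduction of Blum and Mansour [2007], a floor on the weights as in tracking algorithms [Herbster and Warmuth, 1998], and the observation of Chen and Peng [2020] that (2) makes the stationary distribution move slowly.

For high-probability statements, we must control the realized swap regret
$$\mathrm{Sw}_t=\max_{\varphi:\Sigma\to\Sigma}\sum_{\tau\le t}\big(l_\tau(y_\tau)-l_\tau(\varphi(y_\tau))\big).$$
Applying Azuma's inequality across epochs would cost $\sqrt{LT}$, which is too large. Instead, we choose the law of the redrawn target so that an exponential potential has no first-order drift.

**Lemma 2.** *There is an online epoch process,* BalancedSwap, *with cost $O(N^3)$ per round and the following property. For oblivious losses and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\max_{t\le T}\mathrm{Sw}_t\le50NL\Big(N\ln N+\ln\frac1\gamma\Big)+\frac{T}{50NL}+L.$$

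The construction and its analysis appear in Appendix B.

## 4 Online algorithm for unknown transducers

### 4.1 Weighted finite-state transducers

A WFST $\mathcal T$ consists of a finite state set $Q$, an initial state $I$, a non-negative vector $f$ of final weights, and non-negative $Q\times Q$ matrices $A_{a:b}$. The entry $A_{a:b}(u,v)$ is the weight of the transition from $u$ to $v$ that reads $a$ and writes $b$. Set $A_a=\sum_bA_{a:b}$, and let $A_x$ be the ordered product of these matrices along a string $x$.

In this section, we assume that every $x\in\Sigma^T$ has positive weight $\mathbf e_I^\top A_xf$. On input $x$, the transducer selects a path with probability proportional to its weight. Its $t$-th output then has law
$$\mathcal T_t(x)(b)=\frac{\mathbf e_I^\top A_{x_{1:t-1}}\,A_{x_t:b}\,A_{x_{t+1:T}}\,f}{\mathbf e_I^\top A_xf}.\tag{3}$$
We place no restriction on non-determinism, so this law can depend on future inputs.

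### 4.2 Transductive regret and stability

The regret of the played string $x$ against $\mathcal T$ is
$$\mathrm{Reg}_T(\mathcal T)=\sum_{t=1}^T\big(l_t(x_t)-\mathcal T_t(x)\cdot l_t\big).$$

In Mohri and Yang [2017], the next state is a function $\delta(u,a)$ of the state and the input, and the weights are stochastic. With unit final weights, (3) is then the output law attached to $x_t$ at the current state. The maximum of $\mathrm{Reg}_T(\mathcal T)$ over a family is their transductive regret, for a learner that announces the point mass at $x_t$.

This section bounds the expectation $\mathbb E[\mathrm{Reg}_T(\mathcal T)]$ uniformly in $\mathcal T$. The transducer may therefore be chosen with knowledge of all the losses, but not of the learner's random bits. Section 5 treats the stronger criterion in which the maximum is taken on the sample path.

**Definition.** A WFST is *$k$-stable* if
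$$A_a^{2k}=A_a^k\ \text{ for every }a\in\Sigma,\qquad A_{a_0}^{k+1}=A_{a_0}^k\ \text{ for at least one }a_0\in\Sigma.$$

The definition constrains only the effect of repeating one expert. It places no limit on memory, as the following examples show.

1. A $k$-gram transducer, whose state is the string of the last $k-1$ inputs, is $k$-stable.
2. Consider any rule that depends on the list of experts played so far, with consecutive repetitions merged. It is computed by a $1$-stable transducer whose states are the lists of length at most $T$. For $N\ge3$, their number is exponential in $T$.
3. The rule may even depend on the merged list of the entire string and the current position in that list. A non-deterministic $1$-stable transducer guesses the list and verifies it.
4. A transducer that counts modulo $k$ the uses of every expert but one is $k$-stable. It has $k^{N-1}$ states.
5. Any transducer with a total transition function $\delta$ and stochastic weights is $k$-stable for some $k$, provided that one of the maps $\delta(\cdot,a)$ has no cycle of length greater than one.

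### 4.3 Algorithm

The algorithm ScanTransduce moves along a fixed word that lists all the experts repeatedly. We call one such listing a *lap*. The algorithm pauses at its current target, and it proceeds to a later lap whenever the target is redrawn.

A stable transducer cannot detect earlier or later pauses. It can still read two clocks: the number of completed laps, and the position within a block of $k$ rounds. A random lap offset $K$ blurs the first, and random padding hides the second.

---

**Algorithm 1:** ScanTransduce$(N,T,k)$

1. Set $L=\lceil\sqrt{kT/\ln(4NT)}\,\rceil$, $S=2\lceil T/L\rceil$ and $w=(1\,1\,2\,2\cdots N\,N)^{2S}$.
2. Run StableSwap on the losses of all $T$ rounds. Let $y_t$ be its target and $c_t=2e(t)+1_{t\ge\sigma_{e(t)}}$.
3. Independently, draw $K$ uniformly from $\{0,\dots,S-1\}$ and $j_1,\dots,j_N$ uniformly from $\{0,\dots,k-1\}$. Set $z=0$.
4. *Prologue.* For $a=1,\dots,N$, play $a$ for $k+j_a$ rounds.
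5. For $r=\lfloor T/k\rfloor-3N$ down to $1$, play one block of $k$ rounds. With $t$ the first round of the block, set $h_t=2N(K+c_t)+2y_t-1$.
   - If $z<h_t$ or $|w|-z=r$, *move*: increase $z$ by one and play $w_z$ throughout the block.
   - Otherwise, *pause*: play $y_t$ throughout the block.
6. *Epilogue.* For $a=1,\dots,N$, play $a$ for $2k-j_a$ rounds. Then play expert $1$ for $T\bmod k$ rounds.

---

When the bound below is at least $T$, the algorithm plays arbitrarily instead.

**Theorem 1.** *For every oblivious loss sequence and every $k$-stable WFST $\mathcal T$,* ScanTransduce *satisfies*
$$\mathbb E[\mathrm{Reg}_T(\mathcal T)]\le120\,N\sqrt{kT\ln(4NT)}.$$
*It uses $O(N^3)$ operations per round and stores $O(N^2)$ numbers.*

Appendix C contains the proof. Up to logarithms, the quantity $|\mathsf E|_{\rm in}=N|Q|$ in (1) has become $kN^2$. The algorithm needs neither the topology nor the identity of $a_0$. For the rules of Examples 2 and 3, average expected regret $\epsilon$ is reached in $\widetilde O(N^2/\epsilon^2)$ rounds.

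The result tolerates approximate stability. Suppose that every $A_a$ is stochastic, that $f=\mathbf 1$, and that the stability identities hold up to $\epsilon$ in the maximum absolute row sum norm. Then the bound increases by at most $\epsilon T^2$.

## 5 Transductive regret with a known topology

We now turn to the exact setting of (1). A family $\mathfrak T$ of stochastic WFSTs shares an initial state $I$ and a possibly partial transition function $\delta$. At state $u$, the learner's choices and the outputs both lie in the set $\Sigma_u$ of input labels at $u$. We have $|\mathsf E|_{\rm in}=\sum_u|\Sigma_u|$.

The *routing distance* is the least $D\ge1$ for which there are states $(u_a)_{a\in\Sigma}$ such that:

- $\delta(u_a,a)=u_a$ for every $a$;
- every $u_b$ can be reached in at most $D$ steps from $I$ and from every $u_a$.

If there are no such states, set $D=\infty$.

The algorithm RouteTransduce takes its targets from BalancedSwap. It travels to the state $u_{y_t}$ and stays there until the target changes. It also monitors an upper bound on its own regret. If that bound exceeds the level (1), it passes control to the state-by-state method of Mohri and Yang [2017].

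**Theorem 2.** *Fix any topology and any $\gamma\in(0,1)$. Against every adversary and on every sample path,* RouteTransduce *satisfies*
$$\sup_{\mathcal T\in\mathfrak T}\mathrm{Reg}_T(\mathcal T)\le2\sqrt{2T|\mathsf E|_{\rm in}\ln N}+1.$$
*If the losses are oblivious, then with probability at least $1-\gamma$ it also satisfies*
$$\sup_{\mathcal T\in\mathfrak T}\mathrm{Reg}_T(\mathcal T)\le220\sqrt{DNT\big(N\ln N+\ln(1/\gamma)\big)}.$$
*Given the states $u_a$ and the routes to them, its cost per round is $O(N^3)$.*

See Appendix D for the proof. The first inequality is (1), so the theorem strengthens that regret guarantee with no added hypothesis. For $k$-grams with $k\ge2$, take $u_a=a^{k-1}$. The second inequality then replaces $N^k$ by $kN^2$.

The running time equals the worst-case cost in Mohri and Yang [2017]. We do not reproduce their faster running time under an additional assumption on the sub-algorithms' probabilities.

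In expectation, a simpler argument saves a factor $\sqrt N$ and needs no self-loops.

**Theorem 3.** *Suppose that $\delta$ is total, and choose a cycle $C_a$ of each map $\delta(\cdot,a)$. Suppose that every state of every $C_a$ can be reached from every state by a string of length exactly $D'\ge1$. Then some algorithm satisfies, for all oblivious losses,*
$$\sup_{\mathcal T\in\mathfrak T}\mathbb E[\mathrm{Reg}_T(\mathcal T)]\le25\sqrt{D'NT\ln N}.$$

The proof is in Appendix E. A finite $D'$ exists whenever the transition graph is strongly connected and aperiodic. For $k$-grams, $D'=k-1$ works, and the bound is $O(\sqrt{kNT\log N})$.

## 6 Lower bounds

Some condition on the transducers is needed. Take two experts and a cycle of $q\le T$ states on which every input advances by one step. At each round, give loss $0$ to a uniformly random expert and loss $1$ to the other.

Every learner has expected loss $T/2$. A sum of $r$ independent signs has expected absolute value at least $\sqrt{r/3}$. Choosing the better output at each state therefore saves at least $\frac q2\sqrt{\lfloor T/q\rfloor/3}=\Omega(\sqrt{qT})$ on average. This choice depends on the losses only, so the bound holds for the expected regret on some oblivious sequence.

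A restriction on the adversary is needed as well, even for stable transducers.

**Theorem 4.** *Let $N=2m\ge4$, $k\ge2$ and $T\ge\max\{2k,m^{k-1}\}$. For every learner, there are an adversary that observes only past plays and a $k$-gram transducer $\mathcal T$ such that*
$$\mathbb E[\mathrm{Reg}_T(\mathcal T)]\ge\frac{\sqrt{(N/2)^{k-1}\,T}}{48k}.$$

We prove this in Appendix F. Together with Theorem 3, it separates oblivious from adaptive adversaries by a factor exponential in $k$.

## 7 Conclusion

Against oblivious losses, a learner can compete in expectation with all $k$-stable transducers at a rate that does not depend on their size. With a known topology, a size-free bound can be obtained with high probability while the previous worst-case regret guarantee is preserved.

We do not claim that the dependence on $N$ and $k$ is optimal. For long horizons, the swap regret lower bound of Dagan et al. [2024] leaves a gap of $\sqrt{kN}$ in Theorem 1, up to logarithms. Closing it remains open.

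## A Proof of Lemma 1

Let $\eta=1/(8L)$ and $\beta=\eta/(N^2T)$. The variant uses $\beta=0$. Starting from $P_1(a,b)=1/N$, define $p_t=\pi(P_t)$ and
$$V_t(a,b)=\max\{P_t(a,b)e^{-\eta p_t(a)l_t(b)},\beta\},\qquad Z_t(a)=\sum_bV_t(a,b),\qquad P_{t+1}(a,b)=\frac{V_t(a,b)}{Z_t(a)}.$$
Since $Z_t(a)\le1+N\beta$, every entry of every $P_t$ is at least $\beta/(1+N\beta)\ge\beta/2$.

**Regret.** The inequalities $\ln Z\le Z-1$ and $e^{-x}\le1-x+x^2/2$, for $x\ge0$, give
$$\ln Z_t(a)\le-\eta p_t(a)(P_tl_t)(a)+\tfrac12\eta^2p_t(a)^2+N\beta.$$
Therefore
$$\eta p_t(a)\big((P_tl_t)(a)-l_t(b)\big)\le\ln\frac{P_{t+1}(a,b)}{P_t(a,b)}+\tfrac12\eta^2p_t(a)^2+N\beta.$$
Sum over $t\in J$, average over $b\sim\Psi(a,\cdot)$, and sum over $a$. Since $p_t^\top P_t=p_t^\top$, we obtain
$$\sum_{t\in J}p_t\cdot(l_t-\Psi l_t)\le\frac{N\ln(2/\beta)}\eta+\frac{\eta T}2+1\le\Gamma.$$
The last step uses $2/\beta=16LN^2T\le(4NT)^2$.

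For $\beta=0$, the same calculation from the uniform start gives, for any $\eta>0$ and any number $T'$ of rounds,
$$\sum_{t\le T'}p_t\cdot(l_t-\Psi l_t)\le\frac{N\ln N}\eta+\frac{\eta T'}2.\tag{4}$$
It remains to construct an epoch process in which $y_t$ has law $p_t$.

**Stability.** Both $V_t(a,b)/P_t(a,b)$ and $Z_t(a)$ lie in $[e^{-\eta p_t(a)},1+N\beta]$. Thus (2) applies to $P_t$ and $P_{t+1}$ with $\epsilon_a=\eta p_t(a)+N\beta$. These numbers sum to at most $2\eta$. Hence $e^{-4\eta}p_t\le p_{t+1}\le e^{4\eta}p_t$ coordinatewise.

**Sampling.** In an epoch starting at round $s$, draw the first target from $p_s$. If the redraw occurs at round $t$, draw the new target from $r_t$, where
$$r_s=p_s,\qquad r_t=p_s+L(p_t-p_{t-1})\quad(t>s).$$
The entries of $r_t$ sum to one. They are non-negative because
$$L(p_{t-1}-p_t)\le4\eta L\,p_{t-1}\le\tfrac12e^{1/2}p_s\le p_s.$$
By telescoping, the law of $y_t$ is
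$$\Big(1-\frac{t-s+1}L\Big)p_s+\frac1L\sum_{\tau=s}^tr_\tau=p_t.$$
The cost of a round is dominated by the computation of $\pi(P_t)$. ∎

## B Proof of Lemma 2

Let $\theta=1/(50N)\le0.01$ and $\lambda=\theta/L$. Define
$$R_t(a,b)=\sum_{\tau<t}1_{y_\tau=a}\big(l_\tau(a)-l_\tau(b)\big),\qquad
W_t=\prod_a\sum_be^{\lambda R_t(a,b)},$$
$$P_t(a,b)=\frac{e^{\lambda R_t(a,b)}}{\sum_ce^{\lambda R_t(a,c)}},\qquad
\Xi_t(a,b)=e^{\lambda(l_t(a)-l_t(b))}.$$
Expanding the product gives $W_t=\sum_\varphi\exp\big(\lambda\sum_aR_t(a,\varphi(a))\big)$. The quantity $W_tP_t(a,b)$ is the part of this sum with $\varphi(a)=b$. Three facts follow.

- (i) $\mathrm{Sw}_{t-1}\le\lambda^{-1}\ln W_t$.
- (ii) In one round, $W_tP_t(a,b)$ changes by a factor in $[e^{-\lambda},e^\lambda]$.
- (iii) If $y_t=a$, that factor is exactly $\Xi_t(a,b)$.

**Construction.** Fix an epoch starting at round $s$, with redraw time $\sigma$, and condition on the earlier epochs. Write
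$$P=P_s,\qquad\pi=\pi(P),\qquad F=\operatorname{diag}(\pi)P,\qquad\omega_t=W_t/W_s.$$
The matrix $F$ is balanced. Draw the first target $y^\circ$ from $\pi$. If $\sigma=t$, draw the second target independently from a distribution $r_t$. We take $r_s=\pi$. For $t>s$, the distribution $r_t$ will be a function of $P$ and $l_s,\dots,l_{t-1}$.

Define
$$\begin{aligned}
H_t(a,b)&=\mathbb E[\omega_t1_{y_t=a}P_t(a,b)],\\
U_t(a,b)&=\mathbb E[\omega_t1_{y^\circ=a}P_t(a,b)\mid\sigma=t],\\
G_t(a,b)&=\mathbb E[\omega_tP_t(a,b)\mid\sigma=t].
\end{aligned}$$
Let $\circ$ denote the entrywise product. Before $\sigma$, only row $y^\circ$ of $P_t$ changes. Together with (iii), this gives
$$U_t=F\circ\Xi_s\circ\dots\circ\Xi_{t-1},\qquad G_t(a,b)=U_t(a,b)+P(a,b)\sum_{i\ne a}\sum_jU_t(i,j).$$
We have $H_s=F$. For $t>s$, the target is unchanged unless $\sigma=t$, an event of probability $1/L$. Hence
$$H_t=H_{t-1}\circ\Xi_{t-1}+\frac1L\big(\operatorname{diag}(r_t)G_t-U_t\big).\tag{5}$$
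We choose $r_t$ by solving the linear equations which state that $H_t$ is balanced and that $\sum_ar_t(a)=1$. This takes $O(N^3)$ operations.

**The solution is a distribution.** We prove by induction on $t$ that the solution exists, is unique, and belongs to
$$\mathcal C=\Big\{r:\ \sum_ar(a)=1,\ \ \pi/2\le r\le2\pi\Big\}.$$
The law of $y_{t-1}$ is a mixture of $\pi$ and earlier distributions $r_\tau$, so it is at most $2\pi$. By (ii), we have the entrywise bounds
$$H_{t-1}\le2e^\theta F,\qquad|U_t-F|\le1.01\,\theta F,\qquad|G_t-P|\le1.01\,\theta P.$$
Set $\Delta=L(H_{t-1}\circ\Xi_{t-1}-H_{t-1})-(U_t-F)$. Each entry of $\Xi_{t-1}$ is within $1.01\lambda$ of one. Thus
$$|\Delta|\le(2.02\,e^\theta+1.01)\,\theta F\le4\theta F.$$
Equation (5) can be rewritten as
$$LH_t=LH_{t-1}-F+\operatorname{diag}(r_t)G_t+\Delta.$$
Since $H_{t-1}$ and $F$ are balanced, $H_t$ is balanced exactly when $\operatorname{diag}(r_t)G_t+\Delta$ is.

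For $r\in\mathcal C$, let $M_r(a,b)=G_t(a,b)+\Delta(a,b)/r(a)$. Then $|M_r-P|\le10\theta P$. So $M_r$ is positive, and $|\ln(M_r(a,b)/P(a,b))|\le12\theta$. Because $24N\theta<\ln2$, inequality (2) shows that $\pi(M_r)\in\mathcal C$.

The map $r\mapsto\pi(M_r)$ is continuous on the compact convex set $\mathcal C$, so Brouwer's theorem provides a fixed point $r$. At that point, $\operatorname{diag}(r)M_r=\operatorname{diag}(r)G_t+\Delta$ is balanced, as required.

If $v$ is the difference of two solutions, then $\operatorname{diag}(v)G_t$ is balanced and $\sum_av_a=0$. Since $G_t$ is positive, $v=0$. This completes the induction. The argument applies to every loss sequence, so the process is well defined against any adversary.

**Regret.** By (iii), the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and the balance of $H_t$,
$$\mathbb E[\omega_{t+1}]=\sum_{a,b}H_t(a,b)\Xi_t(a,b)\le(1+\lambda^2)\sum_{a,b}H_t(a,b)=(1+\lambda^2)\,\mathbb E[\omega_t].$$
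Consequently $W_se^{-\lambda^2(s-1)}$, indexed by the epoch starts $s$, is a non-negative supermartingale with initial value $N^N$. By Ville's maximal inequality, with probability at least $1-\gamma$,
$$W_s\le N^Ne^{\lambda^2T}/\gamma\quad\text{at every epoch start }s.$$
For $t$ in the epoch starting at $s$, we have $\mathrm{Sw}_t\le\mathrm{Sw}_{s-1}+L$. Fact (i) now gives
$$\mathrm{Sw}_t\le\frac{N\ln N+\ln(1/\gamma)}\lambda+\lambda T+L.\qquad∎$$

## C Proof of Theorem 1

Let $\Lambda=\ln(4NT)$ and $X=N\sqrt{kT\Lambda}$. The regret never exceeds $T$, so assume $T>120X$. Then $1\le\sqrt{kT/\Lambda}\le T$. It follows that
$$L\le T,\qquad L\le2\sqrt{kT/\Lambda},\qquad kNn\le2kNT/L\le2X.\tag{6}$$
In particular $T\ge13kNn$. The number $\lfloor T/k\rfloor-3N$ of blocks is therefore at least $|w|=8Nn$. The prologue, the blocks and the epilogue take exactly $T$ rounds in total.

**Step 1: the form of the played string.** At the start of every block we have $|w|-z\le r$. Once equality holds, all remaining blocks are moves. Hence the algorithm traverses all of $w$.

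The counter $c_t$ is non-decreasing and lies in $\{0,\dots,S-1\}$. The target changes only when $c_t$ increases. Therefore $h_t=2N(K+c_t)+2y_t-1$ is non-decreasing and smaller than $|w|$.

Before any pause, every move was caused by the condition $z<h_t$. By monotonicity, a pause starting at round $\tau$ has $z=h_\tau$. It thus lies between the two copies of $y_\tau$ in lap $K+c_\tau$ of $w$, where laps are numbered from zero. In particular, pauses only lengthen runs already present in $w$, by multiples of $k$ rounds.

**Step 2: the output during a pause.** Write $B_a=A_a^k$ and $\Pi=B_1\cdots B_N$. Stability gives $B_a^2=B_a$. Let $j'=(j_a)_{a\ne a_0}$. The matrices of the prologue and the epilogue are
$$A_{\rm pro}=A_1^{k+j_1}\cdots A_N^{k+j_N},\qquad A_{\rm epi}=A_1^{2k-j_1}\cdots A_N^{2k-j_N}A_1^{T\bmod k}.$$
Since $A_{a_0}^{k+1}=A_{a_0}^k$, both depend only on $j'$.

Consider a round $t$ in a pause at expert $a$ in lap $m$. Suppose that $i\in\{0,\dots,k-1\}$ rounds of its block precede it. Step 1 and the idempotence of $B_1,\dots,B_N$ yield
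$$\begin{aligned}
A_{x_{1:t-1}}&=A_{\rm pro}\,\Pi^m\,B_1\cdots B_a\,A_a^i,\\
A_{x_{t+1:T}}&=A_a^{k-1-i}\,B_a\cdots B_N\,\Pi^{2S-1-m}A_{\rm epi}.
\end{aligned}\tag{7}$$
Substituting into (3) shows that the output law is a function $\psi(m,a,i,j')$ of these four arguments alone.

The same formula defines a distribution for all values of the arguments, whether or not such a pause occurs. Indeed, its denominator is $\mathbf e_I^\top A_{\rm pro}\Pi^{2S}A_{\rm epi}f$. This is the weight of any string the algorithm plays with padding $j'$, so it is positive.

**Step 3: an idealized regret.** The prologue has length $kN+\sum_aj_a$. The position of round $t$ in its block is therefore
$$i_t=\Big(t-1-\sum_aj_a\Big)\bmod k.$$
Use this formula for every $t\in[T]$, and define
$$g_t=l_t(y_t)-\psi(K+c_t,y_t,i_t,j')\cdot l_t.$$
If $t$ belongs to a pause starting at $\tau$ and $c_t=c_\tau$, then $g_t$ is exactly the regret of round $t$. The remaining rounds consist of:

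- at most $4kN$ rounds of prologue and epilogue;
- exactly $8kNn$ rounds of moves;
- at most $2nk\le kNn$ rounds in pauses during which $c_t$ changes.

Both $g_t$ and the true regret of a round lie in $[-1,1]$. By (6),
$$\mathrm{Reg}_T(\mathcal T)\le\sum_{t=1}^Tg_t+26kNn\le\sum_{t=1}^Tg_t+52X.\tag{8}$$

**Step 4: averaging over the padding.** Since the losses are oblivious, the target process is independent of $K$ and of the padding. Fix $t$. Because $j_{a_0}$ is uniform, $i_t$ is uniform conditionally on $j'$, $K$ and the target process.

Let $\Psi_m$ be the stochastic matrix whose row $a$ is the average of $\psi(m,a,i,j')$ over uniform $i$ and $j'$. These matrices are not random, and
$$\mathbb E[g_t]=\mathbb E\big[l_t(y_t)-(\Psi_{K+c_t}l_t)(y_t)\big].$$

**Step 5: averaging over the lap offset.** Condition on the target process. Since $c_t-2e(t)\in\{0,1\}$, the laws of $K+c_t$ and $K+2e(t)$ are within total variation distance $1/S$. Replacing the first by the second costs at most $T/S\le L/2$ over all rounds.

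The set $J_m=\{t\in[T]:0\le m-2e(t)<S\}$ is a non-random interval. Lemma 1 therefore gives
$$\mathbb E\sum_{t=1}^Tg_t\le\frac L2+\frac1S\sum_{m=0}^{2S-1}\mathbb E\sum_{t\in J_m}\big(l_t(y_t)-(\Psi_ml_t)(y_t)\big)\le\frac L2+2\Gamma.$$
By the choice of $L$, we have $32LN\Lambda\le64X$, $T/(8L)\le X/16$ and $L/2\le X/2$. Also $2\le X$. Hence $L/2+2\Gamma\le66X$, and (8) gives $\mathbb E[\mathrm{Reg}_T(\mathcal T)]\le118X$.

The word $w$ need not be stored, so the time and memory are those of StableSwap. ∎

**Approximate stability.** With stochastic $A_a$ and $f=\mathbf 1$, the output law is $b\mapsto\mathbf e_I^\top A_{x_{1:t-1}}A_{x_t:b}\mathbf 1$. At most $T$ applications of the stability identities reduce the prefix to the form in (7) with $j_{a_0}=0$, since each application shortens it. Each changes the state distribution by at most $\epsilon$ in $\ell_1$ norm. Defining $\psi$ from the reduced prefix adds at most $\epsilon T^2$ to (8). Steps 4 and 5 are unchanged.

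## D Proof of Theorem 2

Set
$$B=\sqrt{2T|\mathsf E|_{\rm in}\ln N},\qquad C=N\big(N\ln N+\ln(1/\gamma)\big),\qquad Y=\sqrt{DTC}.$$

**The fallback.** At each state $u$, run a separate copy of the update in Appendix A on $\Sigma_u$, with $\beta=0$ and $\eta=B/T$, and announce its distribution $p_t$. This is the method of Mohri and Yang [2017] with exact stationary distributions. On these rounds, as in their definition of transductive regret, the term of round $t$ in $\mathrm{Reg}_T$ is averaged over the announced draw $x_t\sim p_t$, at the realized state. On all other rounds our algorithm announces a point mass. Both inequalities of the theorem refer to this quantity, which is the one bounded in (1).

Sum (4) over the states. From any starting state and on every sample path, the fallback has regret at most
$$\frac{|\mathsf E|_{\rm in}\ln N}\eta+\frac{\eta T}2=B.$$
If $Y\ge T$, which includes the case $D=\infty$, use the fallback from the start. Both claims then hold.

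**The routing phase.** Otherwise $DC<T$, so $1\le\sqrt{DT/C}\le T$. Run BalancedSwap with $L=\lceil\sqrt{DT/C}\,\rceil$. At round $t$, proceed as follows.

- If a route is in progress, play its next letter.
- If not, and the current state is $u_{y_t}$, play $y_t$.
- Otherwise, start a route of length at most $D$ to $u_{y_t}$ and play its first letter.

Routes start only at $I$ or at some $u_a$, so they exist. At most one route starts during each constant run of the targets. The number $m_t$ of route rounds up to time $t$ is therefore at most $2nD$.

Fix $\mathcal T\in\mathfrak T$, and let row $a$ of $\Psi$ be its output law at state $u_a$ on input $a$. Outside routes, the regret of round $t$ equals $l_t(y_t)-(\Psi l_t)(y_t)$. On a route, it exceeds this quantity by at most $2$. Thus the regret through round $t$, against every member of the family, is at most
$$\rho_t=\mathrm{Sw}_t+2m_t.$$
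The algorithm passes to the fallback after the first round with $\rho_t>B$. Its regret through that round is at most $\rho_{t-1}+1\le B+1$. The total is at most $2B+1$, which is the first claim.

For oblivious losses, couple the algorithm with the process that never falls back. By Lemma 2, with probability at least $1-\gamma$, for all $t$,
$$\rho_t\le50LC+\frac T{50NL}+L+\frac{8DT}L\le100Y+\frac Y{100}+Y+8Y\le110Y.$$
Here we used $L\le2Y/C$, $C>2$ and $DT/L\le Y$.

On this event, the regret is at most $110Y$ if the algorithm never falls back. If it falls back after round $t$, then $B<\rho_t\le110Y$, and the regret is at most $\rho_t+B\le220Y$. ∎

## E Proof of Theorem 3

Let $Y=\sqrt{D'NT\ln N}$. The claim is trivial if $Y\ge T$. Otherwise, use the variant in Lemma 1 with $L=\lceil\sqrt{D'T/(N\ln N)}\,\rceil$. The square root lies in $[1,T]$.

Whenever a run of targets equal to $a$ begins, draw an independent uniform state of $C_a$. Abandon any unfinished route and follow a route of length $D'$ to that state. Then play $a$ for the rest of the run. There are at most $2nD'$ route rounds.

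Reading $a$ permutes $C_a$. So, conditionally on the targets, the state at any non-route round $t$ is uniform on $C_{y_t}$. For a fixed transducer, let row $a$ of $\Psi$ be its output law on input $a$, averaged over $C_a$. Lemma 1 yields
$$\mathbb E[\mathrm{Reg}_T(\mathcal T)]\le8LN\ln N+\frac T{16L}+4nD'\le16Y+\frac Y{16}+8Y\le25Y.\qquad∎$$

## F Proof of Theorem 4

Identify $\Sigma$ with $[m]\times\{-1,1\}$ and write $x_t=(i_t,s_t)$. Against an adversary that sees only past plays, we may describe the learner by the conditional law of $x_t$ given the past plays and losses. Let $\mu_t$ be its first marginal, and let $d_t$ be the total variation distance from $\mu_t$ to the uniform law.

**The adversary.** Let $M=m^{k-1}$ and $r=\lceil2T/M\rceil\le3T/M$. Before play starts, draw a table of independent uniform signs $\xi(c,j)$, for $c\in[m]^{k-1}$ and $j\in[r]$.

After round $t$, use a maximal coupling to generate $z_t\in[m]$ from $i_t$. Conditionally on the table and on all earlier rounds, $z_t$ is uniform and differs from $i_t$ with probability $d_t$. The variables $z_t$ are thus independent, uniform, and independent of the table.

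For $t\ge k$, let $c_t=(z_{t-k+1},\dots,z_{t-1})$. If this is the $j$-th occurrence of that context and $j\le r$, set $\xi_t=\xi(c_t,j)$. In all other cases, including $t<k$, set $\xi_t=0$. The loss is
$$l_t(i,s)=\tfrac12\,1_{\mu_t(i)>1/m}+\tfrac14(1-s\xi_t)\in[0,1].$$
Each fixed table defines an adversary. Let $R$ be the largest expected regret over all tables and all $k$-gram transducers. The expectations below also average over the table.

**The first coordinate.** Consider the rule that replaces $i_t$ by a uniform index and keeps $s_t$. Its conditional expected regret at round $t$ is $d_t/2$. Therefore $\sum_t\mathbb E[d_t]\le2R$. With $\hat c_t=(i_{t-k+1},\dots,i_{t-1})$, a union bound gives
$$\sum_{t\ge k}\Pr(\hat c_t\ne c_t)\le2(k-1)R.\tag{9}$$

**The second coordinate.** Let $s^*(c)$ be the sign of $\sum_j\xi(c,j)$, with ties resolved as $+1$. By symmetry,
$$\mathbb E[s^*(c)\xi(c,j)]=\frac1r\,\mathbb E\Big|\sum_{j'}\xi(c,j')\Big|\ge\frac1{\sqrt{3r}}.$$
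Two distinct windows of the sequence $(z_t)$ agree with probability $1/M$, even when they overlap. The expected number of earlier occurrences of $c_t$ is thus at most $T/M$. By Markov's inequality, $\xi_t\ne0$ with probability at least $1/2$ for each $t\ge k$. Since the contexts are independent of the table,
$$\mathbb E\sum_{t\ge k}s^*(c_t)\xi_t\ge\frac{T-k+1}{2\sqrt{3r}}\ge\frac{\sqrt{MT}}{12}.$$
No table entry is used twice, so $\mathbb E[s_t\xi_t]=0$.

For a fixed table, the rule that keeps $i_t$ and replaces $s_t$ by $s^*(\hat c_t)$, for $t\ge k$, is a $k$-gram transducer. Its regret is $\frac14\sum_{t\ge k}(s^*(\hat c_t)-s_t)\xi_t$. Averaging over tables and using (9), we get
$$R\ge\frac{\sqrt{MT}}{48}-(k-1)R.$$
Hence $R\ge\sqrt{MT}/(48k)$. ∎
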